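# ONE CONVEX CURVE COUNTS THE MODES: GAUSSIAN KERNELS AT THE VERTICES OF A REGULAR SIMPLEX

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $n\ge 2$, the sum of $n+1$ identical isotropic Gaussian kernels centered at the vertices of a regular $n$-simplex can have $n+2$ modes. Edelsbrunner, Fasy and Rote counted the critical points and modes of this sum as the simplex grows, and found that the extra mode lasts for an interval of scales with length of order $\sqrt n$. We give a short, self-contained proof of their theorem. Apart from the barycenter, the critical points correspond to intersections of a single convex curve with straight lines, and comparing slopes at an intersection gives the index.

**Keywords:** Gaussian kernels, regular simplex, critical points, modes, resilience, convexity, Curie–Weiss–Potts model.

## 1. Introduction

Blurring is meant to remove detail, so one expects a sum of $m$ identical isotropic Gaussian kernels to have at most $m$ modes, or local maxima. This holds on the line [12] but fails in the plane, where three kernels on an equilateral triangle can have a fourth mode at the center. The example is due to Duistermaat; see [2]. Edelsbrunner, Fasy and Rote [4] study the regular simplex in every dimension. Their Main Theorem counts the critical points and the modes in three ranges of scales, and it measures how long the extra mode survives.

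Their argument uses distance coordinates, an analysis of weighted sums of two kernels, a comparison of a weight function with two transition functions, and a computation of second derivatives across the symmetry axes. In the version of [4] that we follow, the indices away from the barycenter, which enter the count of the modes, are supported by numerical evidence. More recently, Nguyen [10] proves that there are at least $n+2$ modes for $n\ge2$ and suitable scales, and Okahara and Kobayashi [11] show that three kernels with a common covariance have at most four.

The equation for the critical points is also known outside geometry. It is the mean-field equation of the Curie–Weiss–Potts model [5], and the fixed point equation of the softmax map studied by Tiňo [13]. Two papers on the Potts model are closest to this one. Lee [9] analyzes the free energy, a different function with the same critical points. He reduces the problem to one logarithmic equation for each dimension of a face, shows that each has at most two solutions, and identifies the local minima and the saddles of index one. Galanis, Štefankovič and Vigoda [6] count the critical points between the barycenter and a vertex using a convex function, the one we call $\varphi_0$.

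The contribution of this paper is a simpler proof of the whole Main Theorem of [4], including the indices. It rests on two observations.

- The convexity argument of [6] works for all faces at once. If the gap between the two coordinate values of a critical point is taken as the variable, Lee's functions become one convex function plus linear terms. The number of solutions, the order in which they appear, and the resilience then take a few lines each.
- The only eigenvalue of the Hessian whose sign is not evident is a negative multiple of the slope of that same function. The indices therefore need no separate analysis of signs.

Three further ingredients are borrowed. That a critical point has at most two distinct coordinates is proved in [4], and our short argument for it is standard for the Potts model; see [8, Appendix A]. Formula (1) is the logarithmic form of the classical parametrization of $X^Y=Y^X$; see [1, 7]. Differentiating along a branch of solutions to decide stability is a familiar device in bifurcation theory [3]. We prove everything we use.

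**Outline.** Section 2 introduces the convex curve and the sum of kernels. Section 3 locates, counts and classifies the critical points, and it ends with the Main Theorem. Section 4 discusses the proof.

## 2. Background

We need one function of a single variable and a convenient form of the gradient. The *index* of a non-degenerate critical point is the number of negative eigenvalues of its Hessian. A critical point is a mode if all eigenvalues are negative, and it is not a mode if at least one is positive.

### 2.1. A Convex Curve

**Equal values.** The function $z\mapsto ze^{-z}$ increases strictly for $z\le1$ and decreases strictly for $z\ge1$. It therefore takes each value at most twice. If it takes the same value at $a$ and at $a+t$, with *gap* $t>0$, then $a<1<a+t$. The two values agree iff $ae^t=a+t$, that is, iff $a$ equals

$$a(t)=\frac{t}{e^t-1}. \tag{1}$$

**Convexity.** The function $a$ is positive, and it extends smoothly to $t=0$, with $a(0)=1$ and $a'(0)=-\frac12$. Writing $u=t/2$, we have $a(t)=u\coth u-u$. Hence

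$$a''(t)=\frac{u\coth u-1}{2\sinh^2u}>0 \tag{2}$$

for $t>0$, because $\tanh u<u$.

### 2.2. Kernels on a Simplex

**Faces and axes.** Let $n\ge1$, and let $e_0,\dots,e_n$ be the unit coordinate vectors of $\mathbb R^{n+1}$. For a *scale factor* $s>0$, we study

$$G_s(x)=\sum_{i=0}^n e^{-\pi\|x-se_i\|^2},$$

the sum of the unit Gaussian kernels at the vertices of the scaled standard simplex $s\Delta^n=\operatorname{conv}\{se_0,\dots,se_n\}$.

We identify a *$k$-face*, for $0\le k\le n-1$, with a set $K\subset\{0,\dots,n\}$ of $k+1$ indices. Its complement $L$ is an $\ell$-face, where $\ell=n-1-k$ throughout. We write $\mathbf 1$ for the all-ones vector and $\mathbf 1_K$ for the indicator vector of $K$. The *axis* of $K$ and $L$ is the line through their barycenters. The number of complementary pairs of faces, and the number of such pairs with unequal dimensions, are

$$p_n=2^n-1\qquad\text{and}\qquad l_n=\sum_{0\le k<\ell}\binom{n+1}{k+1}.$$

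**Transitions.** As in [4], for $k\le\ell$ we let $T_{k,\ell}$ be the first scale factor at which the restriction of $G_s$ to the axis changes its number of critical points. Its existence is shown in Section 3.2. We also set

$$U_n=\sqrt{\frac{n+1}{2\pi}}.$$

The barycenter of the simplex is an *extra mode* if it is one of $n+2$ modes. Its *resilience* is the length of the interval of scale factors for which this is the case.

**Rescaling.** Put $\beta=2\pi s^2$ and $y=2\pi sx$. The vertices become the points $\beta e_i$, and $s=U_n$ becomes $\beta=n+1$. Expanding the squares gives $\beta\ln G_s(x)=F(y)-\beta^2/2$, where

$$F(y)=\beta\ln\sum_{i=0}^n e^{y_i}-\tfrac12\|y\|^2 .$$

The critical points of $G_s$ and $F$ thus correspond, as do their modes and indices, and we work with $F$ from now on. Let $P(y)$ be the vector with coordinates $e^{y_i}/\sum_je^{y_j}$. Its Jacobian is $DP=\operatorname{diag}(P)-PP^{\mathsf T}$. The gradient and the Hessian of $F$ are

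$$\nabla F=\beta P-y,\qquad H=\beta\,DP-I. \tag{3}$$

## 3. Analysis

We first assign every critical point other than the barycenter to a face. We then count the critical points of each face and determine their indices. All three steps use the function

$$\varphi_k(t)=(n+1)\,a(t)+(k+1)\,t,\qquad t\ge0 .$$

### 3.1. Locating Critical Points

By (3), a point $y$ is critical iff $y=\beta P(y)$. Equivalently,

$$y_0e^{-y_0}=\dots=y_ne^{-y_n}\qquad\text{and}\qquad y_0+\dots+y_n=\beta. \tag{4}$$

**Lemma (Gap Lemma).** *The critical points of $F$ are the barycenter $\frac{\beta}{n+1}\mathbf 1$ and the points*

$$y_K(t)=a(t)\,\mathbf 1+t\,\mathbf 1_K,$$

*in which $K$ is a $k$-face, $0\le k\le n-1$, and $t>0$ solves $\varphi_k(t)=\beta$. These points are pairwise distinct.*

*Proof.* The only solution of (4) with equal coordinates is the barycenter. Suppose the coordinates of $y$ are not all equal. By Section 2.1, the first condition in (4) holds iff they take exactly two values, $a(t)$ and $a(t)+t$, for some $t>0$. This says that $y=y_K(t)$, where $K$ is the set of positions of the larger value. Both $K$ and $t$ are determined by $y$. The coordinates of $y_K(t)$ add up to $\varphi_k(t)$, so the second condition reads $\varphi_k(t)=\beta$. $\square$

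We say that $K$ *owns* the critical point $y_K(t)$. We call this point *rising* if $\varphi_k'(t)>0$ and *falling* if $\varphi_k'(t)<0$.

### 3.2. Counting Critical Points

Solving $\varphi_k(t)=\beta$ means intersecting the graph of $a$ with a line. Let $\beta_k$ be the minimum of $\varphi_k$ over $t\ge0$.

**Lemma (Counting Lemma).** *For $k\ge\ell$ we have $\beta_k=n+1$, and the minima with $k<\ell$ satisfy $0<\beta_0<\beta_1<\dots<n+1$. Furthermore:*

*(i) If $\beta<n+1$, then a $k$-face owns no critical point for $\beta<\beta_k$, one for $\beta=\beta_k$, and two for $\beta>\beta_k$. In the last case, one is falling and the other is rising.*

*(ii) If $\beta>n+1$, then every face owns exactly one critical point, and it is rising.*

*Proof.* The function $\varphi_k$ is positive, tends to infinity, and is strictly convex by (2). It starts with

$$\varphi_k(0)=n+1,\qquad \varphi_k'(0)=k+1-\frac{n+1}{2}=\frac{k-\ell}{2}.$$

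For $k\ge\ell$, it therefore rises from $n+1$ to infinity. For $k<\ell$, it first falls from $n+1$ to its minimum, attained at a positive $t$, and then rises to infinity. By the Gap Lemma, this gives (i) and (ii). The minima with $k<\ell$ increase strictly because they are attained at positive $t$ and $\varphi_{k+1}(t)=\varphi_k(t)+t$. $\square$

**Minima are transitions.** The axis of $K$ and $L$ consists of the points whose coordinates are constant on $K$, constant on $L$, and add up to $\beta$. If $y$ lies on the axis, then so does $\beta P(y)$, and hence $\nabla F(y)$ is parallel to the axis. The critical points of the restriction are thus the critical points of $F$ on the axis: the barycenter and the points owned by $K$ or $L$. For $k\le\ell$, the Counting Lemma gives one such point if $\beta<\beta_k$, and three if $\beta$ is slightly larger than $\beta_k$. Therefore

$$2\pi\,T_{k,\ell}^2=\beta_k. \tag{5}$$

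### 3.3. Indices

At a critical point we have $P=y/\beta$, so (3) becomes

$$H=\operatorname{diag}(y_i-1)-\tfrac1\beta\,yy^{\mathsf T}.$$

Two kinds of eigenvectors are evident. First, $H\mathbf 1=-\mathbf 1$, since the coordinates of $y$ add up to $\beta$. Second, let $v$ have coordinate sum zero and be supported on positions at which $y$ has a common value $c$. Then $y^{\mathsf T}v=0$, and hence $Hv=(c-1)v$.

**The barycenter.** Here these vectors span $\mathbb R^{n+1}$. The eigenvalues are $-1$, once, and $\frac{\beta}{n+1}-1$, with multiplicity $n$. So the barycenter is a mode for $s<U_n$ and a saddle of index $1$ for $s>U_n$.

**The other critical points.** Here one eigenvalue is missing, and we find it by varying the gap.

**Lemma (Slope Lemma).** *At a critical point $y_K(t)$ owned by a $k$-face, the eigenvalues of $H$ are*

$$-1,\qquad a(t)-1\ \ (\ell\text{ times}),\qquad a(t)+t-1\ \ (k\text{ times}),\qquad -\frac{t\,\varphi_k'(t)}{\beta}.$$

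*A rising point thus has index $\ell+2$, and a falling point has index $\ell+1$. If $k\ge1$, then the point is not a mode, whether or not it is degenerate.*

*Proof.* The zero-sum vectors supported on $L$ form a space of dimension $\ell$, with eigenvalue $a(t)-1$. Those supported on $K$ form a space of dimension $k$, with eigenvalue $a(t)+t-1$. The orthogonal complement of these two spaces is the plane spanned by $\mathbf 1$ and $\mathbf 1_K$. As its basis we take $\mathbf 1$ and

$$w=y_K'(t)=a'(t)\,\mathbf 1+\mathbf 1_K.$$

The map $P$ does not depend on $\beta$. Applying the Gap Lemma with $\varphi_k(\tau)$ in place of $\beta$, we therefore get the identity

$$\varphi_k(\tau)\,P(y_K(\tau))=y_K(\tau)\qquad\text{for all }\tau>0 .$$

Differentiating at $\tau=t$, where $\varphi_k(t)=\beta$, gives $\varphi_k'(t)P+\beta\,DP\,w=w$. By (3), this says

$$Hw=-\varphi_k'(t)\,P=-\frac{\varphi_k'(t)}{\beta}\,y_K(t).$$

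Now $y_K(t)$ equals $tw$ plus a multiple of $\mathbf 1$, and $H\mathbf 1=-\mathbf 1$. In our basis of the plane, $H$ is therefore triangular, with diagonal entries $-1$ and $-t\varphi_k'(t)/\beta$. This completes the list of eigenvalues. The remaining claims follow from $a(t)<1<a(t)+t$. $\square$

### 3.4. Modes and Resilience

We can now assemble the theorem of [4], with the intermediate counts and the growth of the resilience made explicit. For $n=1$ we have $T_{0,0}=U_1$, so its second case is empty.

**Main Theorem.** *Let $n\ge1$ and $s>0$, and let $G_s$ be the sum of the $n+1$ unit Gaussian kernels centered at the vertices of $s\Delta^n$.*

1. *If $s<T_{0,n-1}$, then the barycenter is the only critical point, and it is a mode.*

2. *If $T_{0,n-1}<s<U_n$, then there are exactly $n+2$ modes. One of them is the barycenter, and all of them vary continuously over the whole interval. The transitions with $k<\ell$ occur in the order $T_{0,n-1}<T_{1,n-2}<\dots<U_n$, and the number of critical points is*
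$$1+2\sum_{k<\ell:\ T_{k,\ell}<s}\binom{n+1}{k+1}+\sum_{k<\ell:\ T_{k,\ell}=s}\binom{n+1}{k+1}.$$
*This number grows at each transition and equals $2l_n+1$ between the last one and $U_n$.*

3. *If $s>U_n$, then there are exactly $2p_n+1$ critical points, and exactly $n+1$ of them are modes.*

*The resilience of the extra mode is $U_n-T_{0,n-1}$, and*

$$\sqrt{\frac{n+1}{2\pi}}-\sqrt{\frac{\ln(n+2)}{\pi}}\ \le\ U_n-T_{0,n-1}\ <\ \sqrt{\frac{n+1}{2\pi}}.$$

*In particular, it is asymptotic to $\sqrt{n/(2\pi)}$ as $n\to\infty$.*

*Proof.* By (5), the three cases are $\beta<\beta_0$, $\ \beta_0<\beta<n+1$, and $\beta>n+1$.

*Critical points.* There are $\binom{n+1}{k+1}$ faces of dimension $k$, and $2p_n$ faces altogether. Adding the barycenter to the points these faces own, we get all three counts from the Counting Lemma. It also gives the order of the transitions.

*Modes.* The barycenter is a mode in Cases 1 and 2 but not in Case 3. By the Slope Lemma, every other mode is owned by a vertex, for which $\ell=n-1$. In Cases 2 and 3, each of the $n+1$ vertices owns exactly one rising point. This point has index $n+1$ and is a mode. The only other point a vertex owns is the falling point in Case 2, which has index $n$ and is not a mode. The gap of the rising point is obtained by inverting the increasing part of $\varphi_0$, so this mode varies continuously for all $s>T_{0,n-1}$.

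*Resilience.* By the three cases, the interval in which the barycenter is an extra mode has endpoints $T_{0,n-1}$ and $U_n$. For $t=\ln(n+2)$, formula (1) gives $(n+1)a(t)=t$. Hence

$$0<2\pi\,T_{0,n-1}^2=\beta_0\le\varphi_0(t)=2\ln(n+2),$$

which yields both bounds. $\square$

**A check.** Let $n=2$, $k=0$ and $t=\ln4$, so that $\beta=4\ln2<3$. The Slope Lemma gives the eigenvalues $-1$, $\frac23\ln2-1$ and $\frac43\ln2-1$. All three are negative, so together with the barycenter we have four modes. The last two eigenvalues agree with those computed directly for this triangle in [11, Section 6].

## 4. Discussion

The proof depends on two facts of calculus: $ze^{-z}$ has a single peak, and $t/(e^t-1)$ is convex. The first replaces the distance coordinates of [4]. The second replaces the weighted sums of two kernels, the weight and transition functions, and the appendix that compares them. The saving comes from solving for the scale in terms of the critical point, which can be done in closed form. Differentiating this solution then supplies the indices.

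The argument uses both the regularity of the simplex and the equality of the weights. With positive weights $c_i$, the first condition in (4) asks that the numbers $y_ie^{-y_i}/c_i$ agree, and a critical point may have more than two distinct coordinates. Is there a parameter that plays the role of the gap in this setting? And by how much can the weights differ before the extra mode is absent at every scale?
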